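# Pricing with Contextual Elasticity and Individually Fair Price Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing with feature-dependent elasticity when the seller's pricing rule is public and arrivals may react to it. Xu and Wang (2023) learn this model by randomly quoting different prices for the same context. We ask how much unequal treatment learning requires.

Identical contexts can be priced identically at no cost in rate. Our deterministic algorithm "Pricing with Balancing (PwB)" has $O(\sqrt{dT\log T})$ regret. Similar contexts cannot always be priced similarly, because every seller with continuous price lists has $\Omega(T)$ regret.

We also determine the trade-off between these cases. If arbitrarily close contexts may receive prices $\delta$ apart, through jumps or through randomness, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \frac{d}{\delta^2}\log\Big(1+\frac{\delta\sqrt T}{d}\Big)\Big\}\Big).$$
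This holds for all $d\ge3$, all $T$, and every $\delta$ for which this quantity is at least $T\delta^2$. The bounds match up to constant factors.

## 1 Introduction

In contextual pricing, a seller learns demand from purchase decisions and uses features to set prices. Xu and Wang (2023) let the features determine the price elasticity as well as the base demand. At context $x_t\in\mathbb R^d$ and price $p_t$, their model is
$$D_t\sim\mathrm{Ber}\big(S(x_t^\top\eta^*\cdot p_t-x_t^\top\theta^*)\big),\tag{1}$$
with a known decreasing link $S$ and unknown $\theta^*,\eta^*$.

Their algorithm, Pricing with Perturbation (PwP), adds a random $\pm\Delta$ to the greedy price. It has $O(\sqrt{dT\log T})$ regret for adversarial contexts. They observe that it is not individually fair, since one context can receive two prices. The optimal price is a Lipschitz function of the context, so a seller who knew the parameters would have no such problem. Is the unfairness a property of PwP, or of learning itself?

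To ask this precisely, we make the whole pricing rule explicit.

> **Pricing with public lists.** For $t=1,\dots,T$:
> 1. The seller publishes a list $P_t$, which assigns a price, or a distribution of prices, to every context.
> 2. A context $x_t$ is chosen with knowledge of $P_t$ and the past.
> 3. The price $p_t$ is drawn from $P_t(x_t)$.
> 4. The demand $D_t$ is drawn from (1), and the seller earns $p_tD_t$.

This is the usual game against an adaptive adversary who knows the algorithm. It also describes a shop whose customers see the prices before choosing a product to consider.

**The fairness requirement.** A list is *$\delta$-fair* if the prices of arbitrarily close contexts differ by at most $\delta$ in root mean square. A $0$-fair list is a continuous function. A deterministic list is $\delta$-fair when its jumps are at most $\delta$, and the lists of PwP are $\sqrt2\Delta$-fair. We impose no Lipschitz constant and no relation between different rounds.

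### 1.1 Contributions

Define
$$\Psi_T(\delta)=\min\Big\{T,\ \frac d{\delta^2}\log\Big(1+\frac{\delta\sqrt T}{d}\Big)\Big\},\qquad \Psi_T(0)=T.$$

1. **Continuous lists cannot learn.** A seller who posts $\delta$-fair lists in at least $n$ rounds has regret $\Omega(\Psi_n(\delta))$, whatever it does in the other rounds. In particular, $n$ continuous lists cost $\Omega(n)$.
2. **Jumps can replace randomness.** PwB posts deterministic lists that are Lipschitz up to an additive $2\Delta$. Its regret is $O(T\Delta^2+\Psi_T(\Delta))$, which is $O(\sqrt{dT\log T})$ after tuning. The best earlier deterministic bound we know against adaptive contexts is $O(d\sqrt T\log T)$.
3. **The trade-off is exact.** The two bounds match whenever $T\delta^2\le\Psi_T(\delta)$. For $T\ge d^4$, it follows that PwP's perturbation size $(d\log T/T)^{1/4}$ is the smallest compatible with its regret, up to a constant.

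### 1.2 Technical Novelty

**A fixed point makes the posted price uninformative.** Classical lower bounds use one price at which the candidate demand curves agree, and the seller can pay to move away from it. In model (1), this price can vary with the context and sweep the whole price range. Every continuous list must then cross it, and the adversary sends the crossing context.

**A deterministic instrument.** A random perturbation identifies the elasticity because its sign is uncorrelated with the estimation errors. Those errors are unknown, but they are known affine functions of the true parameters. We choose signs that keep one self-normalized matrix small. This controls the correlation for all parameters at once, on every history.

## 2 Related Works

**Contextual Pricing.** With known elasticity, Xu and Wang (2021) obtain $O(d\log T)$ regret for adversarial contexts using continuous lists. Our impossibility result therefore depends on the elasticity being unknown.

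For contextual elasticity, Ban and Keskin (2021) treat i.i.d. features. Zhao, Jiang and Yu (2024) obtain the rate $\tilde\Theta(\sqrt{dT})$, with main results also for i.i.d. features. Wang, Talluri and Li (2021) allow arbitrary features. Their deterministic UCB algorithm has $O(d\sqrt T\log T)$ regret and solves a generally non-convex problem in each round.

| Elasticity | Lists | Earlier bound | This work |
|---|---|---|---|
| Known | continuous | $O(d\log T)$ [XW21] | |
| Contextual | deterministic | $O(d\sqrt T\log T)$ [WTL21] | $O(\sqrt{dT\log T})$ |
| Contextual | $\delta$-fair | $O(T\delta^2+d\delta^{-2}\log T)$, randomized [XW23] | $\Theta(\Psi_T(\delta))$ if $T\delta^2\le\Psi_T(\delta)$ |
| Contextual | continuous | | $\Theta(T)$ |

*Table 1: Regret for adversarial contexts. XW is Xu and Wang, and WTL is Wang, Talluri and Li.*

**Fairness.** Individual fairness is due to Dwork et al. (2012), and Rothblum and Yona (2018) study a version with additive slack. Das et al. (2022) consider individually fair pricing with known demand. Xu, Qiao and Wang (2023) and Liu and Sun (2025) study learning under group fairness.

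The closest work is Chen, Simchi-Levi and Wang (2023). They require lists to be Lipschitz in the baseline utility, take i.i.d. contexts, and prove a $T^{2/3}$ rate against the best fair list. Their lower bound also uses collinearity between price and context, which arises there because the constraint binds at the optimum. In our setting the unconstrained optimum is fair, and the arrivals create the collinearity.

**Identification and Design.** We use the following earlier ideas.

- Uninformative prices drive the lower bound of Broder and Rusmevichientong (2012). Keskin and Zeevi (2014) apply the van Trees inequality to pricing.
- Nambiar, Simchi-Levi and Wang (2019) use random price shocks as instruments. Krishnamurthy, Wu and Syrgkanis (2018) use a related method for bandits, and show that deterministic algorithms fail under arbitrary confounding.
- Our elasticity estimate uses a residual correction in the style of Robins, Rotnitzky and Zhao (1994). Our updates follow the Online Newton Step of Hazan, Agarwal and Kale (2007).
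- Our sign rule is a relative of covariate-adaptive allocation in clinical trials (Begg and Iglewicz, 1980; Atkinson, 1982).
- Identification through the jumps of a deterministic rule is the principle of regression discontinuity; see Narita and Yata (2021). Foster and Hart (2018) exploit fixed points of a continuous opponent in calibration.

## 3 Problem Setup

### 3.1 Notations

Write $w=[\theta;\eta]$ and $z(x,p)=[-x;\,px]$, so that a sale has probability $S(z(x,p)^\top w^*)$. Let $f=-S'$ and $m=S/f$. Norms are Euclidean, and $\|y\|_\Sigma^2=y^\top\Sigma y$.

Positive constants $c,C$ may change between lines. They depend only on $S$ and on $C_\beta$ below, as do the constants hidden in $O,\Omega,\Theta$ and $\asymp$. The horizon $T$ is known.

The seller selects each list measurably from the history, possibly using public coins. Private coins are absorbed into the list, which is then the conditional law of $p_t$ given the public history and $x_t$.

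### 3.2 Definitions

**Definition 3.1 (reward and regret).** Let $r(u,\beta,p)=pS(\beta p-u)$, and let $J(u,\beta)$ be its maximizer in $p$. Put $u_t=x_t^\top\theta^*$, $\beta_t=x_t^\top\eta^*$ and $p_t^*=J(u_t,\beta_t)$. Then
$$\mathrm{Regret}=\sum_{t=1}^T\big[r(u_t,\beta_t,p_t^*)-r(u_t,\beta_t,p_t)\big].$$

**Definition 3.2 ($\delta$-fair list).** A list $P$ is $\delta$-fair if
$$\lim_{s\downarrow0}\ \sup_{\|x-x'\|\le s}\mathbb E(p-p')^2\le\delta^2,$$
where $p\sim P(x)$ and $p'\sim P(x')$ are independent. The case $x=x'$ is included. A seller is $\delta$-fair if all its lists are.

**Definition 3.3 (rates).** For $s>0$ let $\lambda_s=\frac d{s^2}\log(1+s\sqrt T/d)$, so that $\Psi_T(s)=\min\{T,\lambda_s\}$. Let $\delta_*\in(0,1]$ be the solution of $T\delta^2=\Psi_T(\delta)$.

The function $s\lambda_s$ decreases and $s^2\lambda_s$ increases. Hence $\delta_*$ is unique, and scaling $\delta$ by a constant changes $\Psi_T(\delta)$ by at most a constant factor. Also,
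$$\lambda_1\le\Delta\lambda_\Delta\qquad(0<\Delta\le1).\tag{2}$$
For $d\ge3$ and $T\ge d^4$, substitution gives $\delta_*\asymp(d\log T/T)^{1/4}$.

### 3.3 Assumptions

We follow the assumptions of Xu and Wang (2023), but do not need $1-S$ to be log-concave.

**Assumption 3.4 (domain).** The known sets $\mathcal H_x,\mathcal H_\theta,\mathcal H_\eta$ of contexts and parameters are compact subsets of the unit ball, and the last two are convex. On these sets, $x^\top\theta\ge0$ and $x^\top\eta\ge C_\beta$, where $C_\beta\in(0,1)$.

**Assumption 3.5 (link).** $S$ is a log-concave $C^2$ survival function with $f>0$ on $\mathbb R$.

Thus $m$ is positive, $C^1$ and non-increasing. Define
$$G(u,\beta,p)=\beta p-m(\beta p-u).$$
Then $\partial_pr=-f(\beta p-u)\,G$ and $\partial_pG=\beta(1-m')\ge\beta$, so $J$ is the unique root of $G$. It is positive, non-decreasing in $u$, and equal to $J(u,1)/\beta$. All optimal prices therefore lie in $[J_-,J_+]:=[J(0,1),J(1,C_\beta)]$.

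**Assumption 3.6 (prices).** Prices lie in $[c_1,c_2]$, where $c_1=J_-/2$ and $c_2=2J_+$.

Every index $z(x,p)^\top w$ now lies in $\mathcal I=[-1,c_2]$. Let $f_0=\min_{\mathcal I}f>0$. For $u\in[0,1]$, $\beta\in[C_\beta,1]$ and $p\in[c_1,c_2]$, both $f$ and $\partial_pG$ lie between positive constants. Integrating from $J$ to $p$ gives
$$r(u,\beta,J)-r(u,\beta,p)\ \asymp\ (p-J)^2\ \asymp\ G(u,\beta,p)^2.\tag{3}$$

## 4 Main Results

We describe PwB, bound its regret, and then prove the matching lower bound.

### 4.1 Algorithm

PwB keeps two estimates. The first, $w_t=[\theta_t;\eta_t]$, predicts demand near the prices actually charged. The second, $\tilde\eta_t$, predicts the elasticity. Let $\Delta_0=\min\{1,c_1\}$.

> **Algorithm 1: Pricing with Balancing (PwB)**
>
> **Input:** $\Delta\in(0,\Delta_0]$.
>
> **Initialization:** any $w_1\in\mathcal H_\theta\times\mathcal H_\eta$ and $\tilde\eta_1\in\mathcal H_\eta$. Set $U_0=\lambda_1I_{2d}$, $V_0=\lambda_\Delta I_d$, $W_0=\lambda_\Delta I_{d+1}$ and $M_0=0\in\mathbb R^{(2d+1)\times(d+1)}$.
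>
> **For** $t=1,\dots,T$:
> 1. Let $\hat p_t(x)$ be the root of $p\mapsto p\,x^\top\tilde\eta_t-m(z(x,p)^\top w_t)$, clipped to $[J_-,J_+]$.
> 2. With $\hat z=z(x,\hat p_t(x))$, let $A_t(x)=[\hat z^\top w_t;\,-\hat z]$ and $B_t(x)=[x^\top\tilde\eta_t;\,-x]$.
> 3. Let $\sigma_t(x)=-1$ if $A_t(x)^\top M_{t-1}W_{t-1}^{-1}B_t(x)>0$, and $\sigma_t(x)=1$ otherwise.
> 4. Publish $P_t(x)=\hat p_t(x)+\Delta\sigma_t(x)$.
> 5. Observe $x_t$ and $D_t$. Write $\hat p_t,A_t,B_t,\sigma_t$ for the values at $x_t$. Set $z_t=z(x_t,p_t)$ and
> $$\zeta_t=D_t-S(z_t^\top w_t),\qquad Y_t=x_t^\top\eta_t-\frac{\sigma_t\zeta_t}{\Delta f(z_t^\top w_t)}.$$
> 6. Set $(w_{t+1},U_t)=\mathrm{Newton}(\mathcal H_\theta\times\mathcal H_\eta,\ w_t,\ U_{t-1},\ z_t,\ \zeta_t/f_0)$.
> 7. Set $(\tilde\eta_{t+1},V_t)=\mathrm{Newton}(\mathcal H_\eta,\ \tilde\eta_t,\ V_{t-1},\ x_t,\ x_t^\top\tilde\eta_t-Y_t)$.
> 8. Set $M_t=M_{t-1}+\sigma_tA_tB_t^\top$ and $W_t=W_{t-1}+B_tB_t^\top$.

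> **Algorithm 2: $\mathrm{Newton}(\mathcal K,\omega,\Sigma,\phi,g)$**
> 1. Let $\Sigma^+=\Sigma+\phi\phi^\top$.
> 2. Let $\omega^+$ be the projection of $\omega-g(\Sigma^+)^{-1}\phi$ onto $\mathcal K$ in the norm $\|\cdot\|_{\Sigma^+}$.
> 3. Return $(\omega^+,\Sigma^+)$.

The function in Step 1 of PwB has slope at least $C_\beta$, so its root exists and is unique. Since $\Delta\le c_1$, all prices are admissible.

#### 4.1.1 Highlights

**In estimation.** The analysis of PwP converts prediction error into elasticity error by dividing by $\Delta^2$. Here that would give $\lambda_1/\Delta^2$, which can exceed $\lambda_\Delta$ by a factor of order $1/\Delta$. The second estimate avoids this loss by treating $Y_t$ as an observation of the elasticity with noise of size $1/\Delta$.

**In computation.** A list is described by $O(d^2)$ numbers. Evaluating it takes $O(d^2)$ operations and one scalar root. With rank-one updates of the inverses, a round takes $O(d^2)$ further operations and two projections of the kind used by PwP.

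### 4.2 Regret Upper Bound

**Theorem 4.1.** Under Assumptions 3.4–3.6, there is a constant $L$ such that every list of PwB satisfies
$$|P_t(x)-P_t(x')|\le L\|x-x'\|+2\Delta.$$
Against every adaptive adversary, even one who knows $w^*$,
$$\mathbb E[\mathrm{Regret}]\le C\big(T\Delta^2+\Psi_T(\Delta)\big).$$
For $T\ge2$ and $\Delta=\Delta_0\min\{1,(d\log T/T)^{1/4}\}$, this is $O(\sqrt{dT\log T})$.

*Proof.* Define three errors:
$$\varepsilon_t=z_t^\top(w_t-w^*),\qquad a_t=z(x_t,\hat p_t)^\top(w_t-w^*),\qquad b_t=x_t^\top(\tilde\eta_t-\eta^*).$$
Since $p_t=\hat p_t+\sigma_t\Delta$,
$$\varepsilon_t=a_t+\sigma_t\Delta\,x_t^\top(\eta_t-\eta^*).\tag{4}$$
In particular $a_t^2\le2\varepsilon_t^2+2\Delta^2$. The proof follows the chain
$$
\begin{aligned}
\mathbb E[\mathrm{Regret}]&\le C\,\mathbb E\sum_t(a_t^2+b_t^2+\Delta^2)\\
&\le C\Big(\lambda_1+\mathbb E\sum_tb_t^2+T\Delta^2\Big)\\
&\le C(\lambda_\Delta+T\Delta^2).
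\end{aligned}\tag{5}
$$
Its first line follows from (3) and Lemma 4.2, which also gives the claim about the lists. Its second line follows from Lemma 4.3. Both lemmas are proved in Appendix A.

**Lemma 4.2 (base price).** Each $\hat p_t(\cdot)$ is $L$-Lipschitz, and $|\hat p_t-p_t^*|\le C(|a_t|+|b_t|)$.

**Lemma 4.3 (demand prediction).** For any rule that chooses admissible prices, Step 6 guarantees $\mathbb E\sum_t\varepsilon_t^2\le C\lambda_1$.

The next lemma does the job that independent random signs do in PwP.

**Lemma 4.4 (balance).** On every history,
$$\Big|\sum_t\sigma_ta_tb_t\Big|\le C\Delta\sqrt{\lambda_\Delta}\,\Big(2\lambda_\Delta+\sum_tb_t^2\Big)^{1/2}.$$

*Proof of Lemma 4.4.* Let $\Phi_t=\operatorname{tr}(M_tW_t^{-1}M_t^\top)$. Expanding $M_t$ gives
$$\Phi_t=\operatorname{tr}(M_{t-1}W_t^{-1}M_{t-1}^\top)+2\sigma_tA_t^\top M_{t-1}W_t^{-1}B_t+\|A_t\|^2B_t^\top W_t^{-1}B_t.$$
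The first term is at most $\Phi_{t-1}$, because $W_t\succeq W_{t-1}$. By the Sherman–Morrison formula,
$$W_t^{-1}B_t=\frac{W_{t-1}^{-1}B_t}{1+B_t^\top W_{t-1}^{-1}B_t},$$
so Step 3 makes the second term non-positive. The vectors $A_t$ and $B_t$ have norm at most $C$. Summing the third term with Lemma A.1(a) gives $\Phi_T\le C\Delta^2\lambda_\Delta$.

Put $\alpha=[1;w^*]$ and $\gamma=[1;\eta^*]$. Then $a_t=\alpha^\top A_t$ and $b_t=\gamma^\top B_t$, so
$$\Big|\sum_t\sigma_ta_tb_t\Big|=|\alpha^\top M_T\gamma|\le\|\alpha\|\,\|M_TW_T^{-1/2}\|_F\,\|\gamma\|_{W_T}.$$
The three factors are at most $\sqrt3$, $\sqrt{\Phi_T}$ and $(2\lambda_\Delta+\sum_tb_t^2)^{1/2}$. ∎

**Lemma 4.5 (elasticity prediction).** $\mathbb E\sum_tb_t^2\le C\lambda_\Delta$.

*Proof of Lemma 4.5.* Let $\mathbb E_t$ condition on everything that precedes the draw of $D_t$. Taylor's theorem on $\mathcal I$ gives
$$\mathbb E_t\zeta_t=S(z_t^\top w^*)-S(z_t^\top w_t)=f(z_t^\top w_t)(\varepsilon_t+\xi_t),\qquad|\xi_t|\le C\varepsilon_t^2.$$
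By (4), the estimate $\eta_t$ cancels from the mean of $Y_t$:
$$\mathbb E_tY_t=x_t^\top\eta^*-\sigma_t(a_t+\xi_t)/\Delta.$$
Hence $g_t=x_t^\top\tilde\eta_t-Y_t$ satisfies $\mathbb E_tg_t=b_t+\sigma_t(a_t+\xi_t)/\Delta$ and $|g_t|\le C/\Delta$.

Lemma A.1(b) with $s=\Delta$ gives $\sum_t(2g_tb_t-b_t^2)\le C\lambda_\Delta$. Taking expectations and using $|b_t|\le1$,
$$\mathbb E\sum_tb_t^2\le C\lambda_\Delta+\frac2\Delta\mathbb E\Big|\sum_t\sigma_ta_tb_t\Big|+\frac C\Delta\mathbb E\sum_t\varepsilon_t^2.$$
By Lemma 4.4 and the AM–GM inequality, the middle term is at most $\frac12\mathbb E\sum_tb_t^2+C\lambda_\Delta$. By Lemma 4.3 and (2), the last term is at most $C\lambda_1/\Delta\le C\lambda_\Delta$. Rearranging proves the lemma. ∎

Lemma 4.5 and (2) give the last line of (5). The regret is also at most $c_2T$, so $\lambda_\Delta$ can be replaced by $\Psi_T(\Delta)$.

For the tuned bound, use $\lambda_\Delta\le Cd\Delta^{-2}\log T$ when $d\log T\le T$, and the bound $c_2T$ otherwise. ∎

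### 4.3 Lower Bounds

The lower bound holds for every admissible link, on a domain that is simply a ball.

**Theorem 4.6.** Let $d\ge3$, $C_\beta\in(0,1)$, and let $S$ satisfy Assumption 3.5. There is a ball $\mathcal B\subset\mathbb R^d$ such that $\mathcal H_x=\mathcal H_\theta=\mathcal H_\eta=\mathcal B$ satisfies Assumption 3.4 and the following holds.

Let $\delta\ge0$ and $1\le n\le T$. Suppose that on every history at least $n$ of the seller's lists are $\delta$-fair, in rounds that the seller may choose adaptively. Then, for some $w^*$ and some adversary,
$$\mathbb E[\mathrm{Regret}]\ge c\,\Psi_n(\delta).$$
The adversary uses only the published lists and does not know $w^*$.

*Proof.* **Step 1: the instances.** Fix $\nu\in(\sqrt{C_\beta},1)$. Choose $\tau>0$ with $\nu+\tau\le1$ and $\nu^2-2\nu\tau-\tau^2>C_\beta$. Let $\mathcal B$ be the closed ball of radius $\tau$ around $\nu\mathbf e_0$, where $\mathbf e_0$ is a unit vector. Any two points of $\mathcal B$ have inner product in $(C_\beta,1]$.

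Set
$$\bar\delta=\max\{\delta,n^{-1/2}\},\qquad y=\bar\delta\sqrt n\ge1,\qquad k=\min\{\lfloor(d-1)/2\rfloor,\lfloor y\rfloor\}.$$
Extend $\mathbf e_0$ to an orthonormal family $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_k,\mathbf e'_1,\dots,\mathbf e'_k$. Let $\kappa=\tau/\sqrt{1+c_2^2}$ and $h=\tau/\sqrt k$. For $q\in[c_1,c_2]$ and $v\in[-h,h]^k$, define
$$x^i(q)=\nu\mathbf e_0+\kappa(\mathbf e_i+q\mathbf e_i'),\qquad
\theta^v=\nu\mathbf e_0+\sum_iv_i\mathbf e_i',\qquad
\eta^v=\nu\mathbf e_0+\sum_iv_i\mathbf e_i.$$
All of these lie in $\mathcal B$. We call $\{x^i(q)\}_q$ *line $i$*.

At context $x^i(q)$ and price $p$, a sale has probability
$$S\big(\nu^2(p-1)+\kappa v_i(p-q)\big).\tag{6}$$
So the price $p=q$ reveals nothing about $v$. At the context $\nu\mathbf e_0$, no price reveals anything.

**Step 2: an approximate fixed point.** Let $Q$ be the countable set of dyadic subdivision points of $[c_1,c_2]$. We claim that for every $\delta$-fair list $P$ and every $i$, there is a $q\in Q$ for which $p\sim P(x^i(q))$ satisfies
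$$\Pr(p\ge q)\ge\tfrac12,\qquad\mathbb E(p-q)^2\le5\bar\delta^2.\tag{7}$$

Take the dyadic grid of mesh $s$. Let $\delta_s^2$ be the supremum in Definition 3.2 over contexts at distance at most $\kappa s$. Let $q$ be the largest grid point satisfying the first condition of (7). It exists because $c_1$ satisfies that condition.

An independent copy of $p$ is at least $q$ with probability at least $\frac12$. Therefore $\delta_s^2\ge\frac12\mathbb E(q-p)_+^2$.

If $q=c_2$, then $(p-q)_+=0$. Otherwise, an independent $p'\sim P(x^i(q+s))$ is below $q+s$ with probability more than $\frac12$. Therefore $\delta_s^2\ge\frac12\mathbb E(p-q-s)_+^2$. In both cases,
$$\mathbb E(p-q)^2\le2\delta_s^2+(\sqrt2\,\delta_s+s)^2.$$
As $s\to0$, the right side has limit at most $4\delta^2<5\bar\delta^2$. This proves the claim.

**Step 3: the adversary.** Suppose that $j<n$ attacks have been made so far, and let $i=1+(j\bmod k)$. If some $q\in Q$ satisfies (7) for the current list on line $i$, the adversary *attacks*. It sends $x^i(q)$ for the first such $q$ in a fixed enumeration of $Q$.

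In all other rounds it sends $\nu\mathbf e_0$. By Step 2, exactly $n$ attacks occur.

**Step 4: the remaining uncertainty.** Draw the $v_i$ independently with density $h^{-1}\cos^2(\pi v_i/2h)$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2=\pi^2k/\tau^2$.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a scalar parameter in $[-h,h]$ has an absolutely continuous prior density that vanishes at $\pm h$ and has information $\mathcal J_0$. Suppose the likelihood is $C^1$ in the parameter, is bounded above and away from zero, has bounded derivative, and has Fisher information at most $\mathcal J$. Then every estimator has Bayes squared error at least $1/(\mathcal J_0+\mathcal J)$.

Consider attack $j+1$, which uses line $i=1+(j\bmod k)$. Let $\mathcal F_j$ be generated by $(v_l)_{l\ne i}$ and the transcript up to this attack's context, before its price is drawn.

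Fix $(v_l)_{l\ne i}$. Neither player's rule depends on $v$. The likelihood of the transcript, relative to $v_i=0$, is therefore the product of the Bernoulli likelihood ratios of the $\lfloor j/k\rfloor$ earlier attacks on line $i$. It meets the regularity conditions above.

Its score is a sum of martingale differences. By (6), given the price, each has second moment
$$\frac{f^2}{S(1-S)}\,\kappa^2(p-q)^2\le C(p-q)^2.$$
By (7), the Fisher information is at most $C\bar\delta^2j/k$. Applying the van Trees inequality to the posterior mean gives
$$\mathbb E\operatorname{Var}(v_i\mid\mathcal F_j)\ge\frac{c}{k+\bar\delta^2j/k}.\tag{8}$$

**Step 5: uncertainty causes regret.** Given $\mathcal F_j$, the price $p$ of this attack is independent of $v_i$. By (3), the regret of the round is at least $c\,\Gamma(v_i)^2$, where
$$\Gamma(v_i)=(\nu^2+\kappa v_i)p-m\big(\nu^2(p-1)+\kappa v_i(p-q)\big).$$
If $p\ge q$, then $\Gamma'\ge\kappa c_1$, because $m$ is non-increasing. A variance is half the mean squared difference of two independent copies. So, when $p\ge q$,
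$$\mathbb E[\Gamma(v_i)^2\mid\mathcal F_j,p]\ge\operatorname{Var}(\Gamma(v_i)\mid\mathcal F_j,p)\ge\kappa^2c_1^2\operatorname{Var}(v_i\mid\mathcal F_j).$$
By (7), the event $p\ge q$ has conditional probability at least $\frac12$. Every round has non-negative regret, so (8) shows that the Bayes regret is at least
$$c\sum_{j=0}^{n-1}\frac1{k+\bar\delta^2j/k}\ \ge\ \frac{ck}{\bar\delta^2}\log\Big(1+\frac{y^2}{k^2}\Big).$$

It remains to simplify this bound. We have $\frac14\min\{d,y\}\le k\le\min\{d,y\}$.

- If $y\ge d$, then $k\log(1+y^2/k^2)\ge\frac d4\log(1+y/d)$.
- If $y<d$, then $k\log(1+y^2/k^2)\ge\frac y4\log2\ge\frac{\log2}4\,d\log(1+y/d)$.

The Bayes regret is thus at least $c\,d\,\bar\delta^{-2}\log(1+\bar\delta\sqrt n/d)$. If $\bar\delta=\delta$, this is at least $c\Psi_n(\delta)$. Otherwise it equals $cnd\log(1+1/d)\ge cn\log2$, which also suffices. Some $v$ has regret at least the Bayes average. ∎

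**Corollary 4.7 (minimax regret).** Let $d\ge3$, $T\ge1$ and $0\le\delta\le\delta_*$. Over domains satisfying Assumption 3.4,
$$\sup_{\text{domain}}\ \inf_{\delta\text{-fair seller}}\ \sup_{w^*,\,\text{adversary}}\mathbb E[\mathrm{Regret}]\ \asymp\ \Psi_T(\delta)\ \asymp\
\begin{cases}
T,&\delta\sqrt T\le1,\\[2pt]
\sqrt T/\delta,&1\le\delta\sqrt T\le d,\\[2pt]
d\,\delta^{-2}\log(1+\delta\sqrt T/d),&\delta\sqrt T\ge d.
\end{cases}$$
A deterministic seller attains this rate.

*Proof.* The lower bound is Theorem 4.6 with $n=T$. For $\delta>0$, PwB with $\Delta=\Delta_0\delta/2$ is $\delta$-fair. Theorem 4.1 gives the upper bound, since $T\delta^2\le\Psi_T(\delta)$. For $\delta=0$, use a constant list. ∎

Since $s\lambda_s$ decreases, $\Psi_T(\delta)\ge\min\{T,(\delta_*/\delta)\,T\delta_*^2\}$ for $0<\delta\le\delta_*$. For $T\ge d^4$ and $T\to\infty$, regret $O(\sqrt{dT\log T})$ therefore requires $\delta=\Omega((d\log T/T)^{1/4})$.

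## 5 Discussion

**An interpretation of the attack.** In (6), read the feature $q$ as a competitor's price. The parameter $v_i$ then moves the own-price and cross-price coefficients together. Against a continuous list, the attack is a competitor who matches the seller's price. The two effects cancel in the data, although they imply different optimal prices.

**Separate exploration rounds do not help.** Xu and Wang (2023) attack RMLP-2 (Javanmard and Nazerzadeh, 2019) through its exploration schedule. Theorem 4.6 extends this to every algorithm that posts a continuous list in a constant fraction of the rounds, for any estimator and any adaptive schedule. This extension uses contextual elasticity, since experiments at $\nu\mathbf e_0$ say nothing about the elasticity elsewhere.

**The adversary must be up to date.** A lag of one round removes the impossibility. The seller can then use the previous customer's decision in place of PwP's coin.

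**Proposition 5.1.** Suppose that $T\ge2$ and each $x_t$ is fixed before $D_{t-1}$ is drawn, as for oblivious or i.i.d. contexts. Then a deterministic seller with $L$-Lipschitz lists has expected regret $O(\sqrt{dT\log T})$.

**Finite catalogues.** The trade-off also governs exact Lipschitz fairness on discrete features. The gaps between contexts supply the room for jumps.

**Proposition 5.2.** Let $d\ge3$, $\ell\ge\max\{1,2L\}$, $0<s\le\kappa\min\{1,c_2-c_1\}$ and $\ell s\le\delta_*$. Restrict the seller to deterministic $\ell$-Lipschitz lists. Over domains whose distinct contexts are at least $s$ apart, the minimax regret is $\Theta(\Psi_T(\ell s))$.

Both propositions are proved in Appendix B.

**Limitations.** Our constants depend on $S$ and $C_\beta$, and we have not optimized that dependence. The fixed point uses the bounded price range. For $\delta>\delta_*$, PwB does not use the extra allowance, and we do not claim a matching lower bound there.

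## 6 Conclusion

When arrivals can react to a public pricing rule, learning contextual elasticity requires some nearly identical contexts to receive different prices. Below the threshold $\delta_*$, the permitted difference determines the minimax regret up to constants. Deterministic jumps attain the same rate as random perturbations of the same size. A seller can therefore quote one price per context in each round and keep the $O(\sqrt{dT\log T})$ guarantee, but cannot make that price continuous.

## A Proof Details

### A.1 The Newton Step

The following is the standard analysis of Hazan, Agarwal and Kale (2007), with our choice of regularizer.

**Lemma A.1.** Let $d\le N\le2d$, $K\ge1$ and $s>0$. Let $\phi_1,\dots,\phi_T\in\mathbb R^N$ have norm at most $K$, and put $\Sigma_t=\lambda_sI_N+\sum_{j\le t}\phi_j\phi_j^\top$.

(a) We have $\sum_t\phi_t^\top\Sigma_t^{-1}\phi_t\le4K^2s^2\lambda_s$.

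(b) Let $\omega_t$ be the iterates of Algorithm 2 on a compact convex set $\mathcal K$, with $|g_t|\le\bar g$. For $\omega^*\in\mathcal K$ put $\psi_t=\phi_t^\top(\omega_t-\omega^*)$. Then
$$\sum_t(2g_t\psi_t-\psi_t^2)\le\big(\operatorname{diam}(\mathcal K)^2+4K^2\bar g^2s^2\big)\lambda_s.$$

*Proof.* (a) We have
$$\phi_t^\top\Sigma_t^{-1}\phi_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Summing and applying AM–GM to the eigenvalues bounds the total by
$$N\log\Big(1+\frac{K^2T}{N\lambda_s}\Big)\le2K^2d\log\Big(1+\frac T{d\lambda_s}\Big).$$
Let $y=s\sqrt T/d$. Since $\log(1+y)\ge y/(1+y)$,
$$1+\frac T{d\lambda_s}=1+\frac{y^2}{\log(1+y)}\le(1+y)^2.$$
The total is therefore at most $4K^2d\log(1+y)=4K^2s^2\lambda_s$.

(b) Projection does not increase the distance to $\omega^*$, so
$$\|\omega_{t+1}-\omega^*\|_{\Sigma_t}^2\le\|\omega_t-\omega^*\|_{\Sigma_{t-1}}^2+\psi_t^2-2g_t\psi_t+g_t^2\phi_t^\top\Sigma_t^{-1}\phi_t.$$
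Sum over $t$ and apply (a). ∎

### A.2 Proof of Lemma 4.2

Let $H_1,H_2$ be continuous functions on $\mathbb R$ with slope at least $C_\beta$. Let $p_1,p_2$ be their roots, clipped to $[J_-,J_+]$. Clipping ensures that $H_i(p_i)(p_i-p)\le0$ for all $p\in[J_-,J_+]$. Hence
$$C_\beta(p_1-p_2)^2\le\big(H_2(p_1)-H_2(p_2)\big)(p_1-p_2)\le\big(H_2(p_1)-H_1(p_1)\big)(p_1-p_2),$$
and so
$$|p_1-p_2|\le|H_1(p_1)-H_2(p_1)|/C_\beta.\tag{9}$$

First take $H_1,H_2$ to be the functions of Step 1 at $x$ and $x'$. Since $m$ is Lipschitz on $\mathcal I$, they differ by at most $C\|x-x'\|$ on $[J_-,J_+]$. By (9), $\hat p_t(\cdot)$ is Lipschitz.

Next take $H_1$ to be the function of Step 1 at $x_t$, and $H_2=G(u_t,\beta_t,\cdot)$. Then $p_1=\hat p_t$ and $p_2=p_t^*$. At $\hat p_t$, the two functions differ by at most $J_+|b_t|+\max_{\mathcal I}|m'|\cdot|a_t|$. Now (9) gives the second claim. ∎

### A.3 Proof of Lemma 4.3

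By the mean value theorem, $\mathbb E_t\zeta_t=\bar f_t\varepsilon_t$ for some $\bar f_t\ge f_0$. Thus $g_t=\zeta_t/f_0$ satisfies $|g_t|\le1/f_0$ and
$$\mathbb E_t[2g_t\varepsilon_t-\varepsilon_t^2]\ge\varepsilon_t^2.$$
Apply Lemma A.1(b) with $s=1$, $\phi_t=z_t$ and $\omega^*=w^*$, and take expectations. ∎

## B More Discussions

### B.1 Proof of Proposition 5.1

Run two copies of Step 6, one on the odd rounds and one on the even rounds. Let $w_t$ be the estimate of the copy in use. With $D_0=0$, publish
$$P_t(x)=J(x^\top\theta_t,x^\top\eta_t)+\Delta\sigma_t,\qquad\sigma_t=2D_{t-1}-1.$$
The first term is the base price of Step 1 with $\tilde\eta_t=\eta_t$, so Lemma 4.2 applies. In particular, the list is $L$-Lipschitz. Equation (4) becomes $\varepsilon_t=a_t+\sigma_t\Delta b_t$.

For $t\ge2$, both $x_t$ and $w_t$ are fixed before $D_{t-1}$ is drawn, and hence so are $a_t$ and $b_t$. Each value of $\sigma_t$ has conditional probability at least $\min_{\mathcal I}\min\{S,1-S\}>0$. Therefore
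$$\mathbb E_{t-1}\varepsilon_t^2\ge c\big[(a_t+\Delta b_t)^2+(a_t-\Delta b_t)^2\big]\ge2c\Delta^2(a_t^2+b_t^2).$$

Lemma 4.3 applies to each copy, taking $\phi_t=0$ in its idle rounds. Together with the first line of (5), this bounds the regret by $C(1+\lambda_1/\Delta^2+T\Delta^2)$. Choose $\Delta$ as in Theorem 4.1, and use the bound $c_2T$ if $d\log T>T$. ∎

### B.2 Proof of Proposition 5.2

For the upper bound, run PwB with $\Delta=\Delta_0\ell s/4$. For distinct contexts,
$$L\|x-x'\|+2\Delta\le\ell\|x-x'\|,$$
so the lists are $\ell$-Lipschitz. Theorem 4.1 and $\ell s\le\delta_*$ give regret $O(\Psi_T(\ell s))$.

For the lower bound, use the parameters of Theorem 4.6 with $n=T$ and $\delta=(2+2/\kappa)\ell s$. Take a uniform grid of $[c_1,c_2]$, including its endpoints, with mesh between $s/\kappa$ and $2s/\kappa$. Let the context set consist of $\nu\mathbf e_0$ and the points $x^i(q)$ with $q$ on this grid. These contexts are at least $s$ apart, and neighbors on a line are at most $2s$ apart.

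Given an $\ell$-Lipschitz list $P$, let $q$ be the largest grid point with $P(x^i(q))\ge q$. If $q=c_2$, then $P(x^i(q))=q$. Otherwise, comparison with the next grid point gives
$$0\le P(x^i(q))-q\le2\ell s+2s/\kappa\le\delta.$$
Thus (7) holds in every round, with $Q$ replaced by the grid. Steps 3–5 of the proof of Theorem 4.6 use fairness only through (7). They give regret $\Omega(\Psi_T(\delta))=\Omega(\Psi_T(\ell s))$. ∎
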